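# Capacity-Achieving Input Distributions of Additive Noise Channels: Critical Cost Exponent, Fisher Information and a Cantor Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which property of the noise decides whether an optimal input can be quantized? For scalar additive noise with a bounded, positive density and regular tails, we show that it is the Fisher information. If it is infinite, no cost of controlled curvature on the real line produces a single mass point. If it is finite, the optimal input has finite support for an open and dense set of fast-growing $C^2$ costs. For bounded densities of bounded support, such costs can produce mass points exactly when the density has a square-integrable derivative. For two classes of symmetric noise, we identify the critical exponent of a power-law cost with the smoothness of the density. Finally, we find a third phase. There are symmetric unimodal noises for which the power-constrained optimal input is, at every power, an atomless distribution on a Cantor set.

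## I. Introduction

The optimal input of the Gaussian channel is continuous under a power constraint [1] and discrete under a peak amplitude constraint (PA) [2]. Discreteness has since been proved for many other noises, chiefly by analytic continuation [3], [4] or, for piecewise constant densities, by explicit computation [5]. Stapmanns et al. [6], [7] showed that uniform noise with PA and an active cost $x^\alpha$ has a phase transition at $\alpha=1$. They asked for necessary and sufficient conditions for discreteness. They also asked how much of it is due to the hardness of the PA, and proposed to test this with the cost $x^\alpha+x^\beta$.

So what determines the critical exponent? Which mass points survive when the PA is softened? And are there phases other than the discrete and the continuous one? We study these questions for bounded noise densities with regular tails, without assuming analyticity. For symmetric densities that are either positive, or piecewise Lipschitz with jumps and bounded support, we compute the exponent at which mass points disappear. For positive densities, we show that a soft cost can produce mass points if and only if the Fisher information is finite. When it is infinite, the optimal input can be singular continuous, even under an ordinary power constraint.

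## II. Problem statement

We consider the channel
$$Y=X+N, \tag{1}$$
where $N$ is independent of $X$ and has density $f$. An input distribution $\mu$ has output density $p=f*\mu$ and mutual information $I(\mu)=h(p)-h(f)$. We write $\langle\cdot\rangle$ for expectation under $\mu$, $\|\cdot\|$ for the $L^2$ norm, and $\Delta_tg(y)=g(y+t)-g(y)$. The positive constants $k,K$ may change from line to line.

Throughout, **$f$ is bounded, has finite moments of all orders, and lies in the Sobolev space $H^1$ outside a bounded interval.** Let $\Sigma$ be the compact set of points near which $f$ is not in $H^1$. A smooth cutoff gives
$$f=f_1+f_2,\qquad f_2\in H^1(\mathbb R), \tag{2}$$
with $f_1$ supported in any prescribed bounded neighborhood of $\Sigma$. Some statements concern one of two subclasses.

* **Positive noise:** $f$ is bounded away from zero on bounded sets. Outside a bounded interval, $\log f$ is locally Lipschitz with $|(\log f)'(y)|\le K|y|^\kappa$ for some $\kappa\ge0$.
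* **Jump noise:** $f$ has bounded support and is Lipschitz between finitely many jumps, of which there is at least one.

For positive noise, the Fisher information $J=\int f'^2/f$ is finite exactly when $f\in H^1$. Here $J=\infty$ if $f$ is not absolutely continuous. We define the **critical exponent**
$$\alpha^*=\begin{cases}\sup\{a\in[0,2]:\|\Delta_tf\|^2=O(|t|^a)\text{ as }t\to0\}&\text{if }f\notin H^1,\\ \infty&\text{if }f\in H^1.\end{cases} \tag{3}$$
Every jump noise, such as uniform or truncated Gaussian noise, has $\alpha^*=1$. The positive noise $f\propto e^{-|y|^\gamma}$ has $\alpha^*=1+2\gamma$ for $\gamma\le1/2$ and $\alpha^*=\infty$ for $\gamma>1/2$.

The input alphabet $D$ is $\mathbb R$ unless a PA is imposed, in which case it is a compact interval. Costs are continuous and satisfy $c(x)\ge k|x|-K$. A cost on $\mathbb R$ has **order** $a\in(0,2]$ if
$$c(x+t)+c(x-t)-2c(x)\le K|t|^a\,(1+|c(x)|)\qquad(x\in\mathbb R,\ |t|\le1). \tag{4}$$
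We call it **soft** if it has order 2, as $x^2$ does. The two-sided form of the cost proposed in [6] is
$$c_\alpha(x)=|x|^\alpha+|x|^\beta,\qquad \alpha>0,\quad \beta>\max(\alpha,2), \tag{5}$$
and it has order $\min(\alpha,2)$. For positive noise we also require $\beta>\kappa+1$.

An input is **optimal for $c$** if it maximizes $I-\langle c\rangle$. It then achieves the capacity $C(\bar c)$ at its own budget $\bar c=\langle c\rangle$. Conversely, a capacity-achieving input at a budget $\bar c>\min c$ is optimal for $\lambda c$, where $\lambda$ is a supergradient of the concave function $C$ at $\bar c$. The multiplier is nonincreasing in $\bar c$. For $D=\mathbb R$ it is positive, because $C$ is unbounded.

Both kinds of maximizer exist. Indeed, $h(Y)\le\log(2e\,\mathbb E|Y|)$, so maximizing sequences have bounded first moments. Weak convergence of inputs implies $L^1$ convergence of outputs. With bounded first moments the entropies converge too, since $p\le\|f\|_\infty$ and $-p\log p\le4p\log|y|+y^{-2}$ for $|y|\ge2$.

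## III. Results

The marginal information density is
$$i(x;\mu)=-h(f)-\int f(y-x)\log p(y)\,dy .$$

**Theorem 1.** (Optimality conditions; Smith [2]) *An input $\mu$ of finite cost is optimal for $c$ if and only if, for some constant $F$, the slack*
$$v(x)=F+c(x)-i(x;\mu) \tag{6}$$
*is nonnegative on $D$ and vanishes $\mu$-almost everywhere. In that case $F=I(\mu)-\langle c\rangle$.*

*Proof:* Smith's argument needs no regularity of $f$. Take $F=I(\mu)-\langle c\rangle$, so that $\langle v\rangle=0$. By concavity and monotone convergence, the derivative of $I-\langle c\rangle$ at $\mu$ towards $\delta_x$ is $-v(x)$. This proves necessity. Sufficiency follows from $I(\nu)\le\int i(x;\mu)\,d\nu(x)$. ∎

Let $C_b^2$ and $W^{2,\infty}$ be the Banach spaces of bounded functions with bounded first and second derivatives, the second derivative being continuous in $C_b^2$. A subset of a complete metric space is *residual* if it contains a countable intersection of open dense sets. Residual sets are dense.

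For Case Va we need a family of noises. Put $\rho(y)=\min(1,|y|)^{3/4}$. Let $\mathcal U$ consist of the even continuous functions $u$ that are $C^1$ and nonincreasing on $(0,\infty)$, vanish at infinity, and satisfy $\rho u'\to0$ at $0$ and at infinity. It is complete under the norm $\|u\|_\infty+\|\rho u'\|_\infty$. Each $u\in\mathcal U$ defines a symmetric, unimodal, positive noise with $\kappa=0$,
$$f_u(y)\propto e^{u(y)}/\cosh y. \tag{7}$$

**Theorem 2.** (Main Theorem) *Under the assumptions of Section II, the following statements hold.*

**I.** (Above the critical exponent) *If $\alpha>\alpha^*$, no capacity-achieving input for $c_\alpha$ has a mass point, at any budget $\bar c>0$. If $f\notin H^1$, no optimal input for any soft cost has a mass point. For jump noise and a soft cost, every optimal input is absolutely continuous.*

**IIa.** (Below the critical exponent, $\alpha<2$) *Let the noise be a symmetric positive noise or a symmetric jump noise, and let $\alpha<\min(\alpha^*,2)$. Then the capacity-achieving input for $c_\alpha$ has mass $1-O(\sqrt{\bar c})$ at the origin as $\bar c\to0$.*

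**IIb.** (Below the critical exponent, $\alpha>2$) *Let the noise be positive and $2<\alpha<\alpha^*$. Then the capacity-achieving input for $c_\alpha$ consists of exactly two mass points for all sufficiently small $\bar c>0$.*

**III.** (Fisher information criterion) *For positive noise and $\beta>\max(2,\kappa+1)$, the following are equivalent:*

1. *$J<\infty$.*
2. *Some soft cost has an optimal input with a mass point.*
3. *For an open and dense set of $u\in C_b^2$, the optimal input for $|x|^\beta+u(x)$ has finite support.*

*For noise of bounded support, statement 2 holds if and only if $f\in H^1$. In that case some soft cost has an optimal input supported on a lattice.*

**IV.** (Hard constraint) *Let the noise be a jump noise, or a positive noise with $J=\infty$. Let $D=[d_0,d_1]$, and let $c$ be $C^2$ on $(d_0,d_1)$. Then every mass point of an optimal input lies in $\{d_0,d_1\}+\Gamma$, where $\Gamma$ is the additive group generated by $\Sigma-\Sigma$.*

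**Va.** (Cantor phase) *For a residual set of $u\in\mathcal U$, the noise $f_u$ has the following two properties. For every $P>0$, the capacity-achieving input under $\langle x^2\rangle\le P$ is atomless, and its support is a Cantor set of Hausdorff dimension zero. For every $A>0$, the capacity-achieving input under $|X|\le A$ is singular continuous apart from possible mass points at $\pm A$, and its singular continuous part is nonzero for large $A$.*

**Vb.** (Dimension formula) *Let $f\propto e^{-|y|^\gamma}$ with $0<\gamma<1/2$, and let $c(x)=x^2+u(x)$ with $u\in W^{2,\infty}$. For every $u$, the optimal input gives no mass to sets of Hausdorff dimension less than*
$$2-\alpha^*=1-2\gamma. \tag{8}$$
*For a residual set of $u$, it is carried by a set of exactly this dimension.*

### Proof of Case I

We show that an optimal output must be smooth, and that a mass point passes the roughness of the noise on to the output. The second step needs care, because singularities of different translates of $f$ can cancel. The following lemma limits this cancellation.

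**Lemma 3.** (A mass point preserves roughness) *Let $\nu$ be a finite positive measure with a mass point, and let $R>0$. There is $\eta>0$ such that $\|g*\nu\|\ge\eta\|g\|$ for all $g\in L^2$ supported in $[-R,R]$.*

*Proof:* Normalize and translate $\nu$ so that it is a probability measure with mass $m>0$ at $0$. As in Wiener's lemma, the mean of the Fourier transform $\hat\nu$ over any interval of length $L$ has modulus at least
$$m-\int_{x\ne0}\left|\frac{\sin(Lx/2)}{Lx/2}\right|d\nu(x).$$
Fix $L$ so large that this is at least $m/2$. Since $|\hat\nu|\le1$, the set $E=\{|\hat\nu|\ge m/4\}$ fills at least a fraction $m/4$ of every interval of length $L$.

For such a set, the Logvinenko–Sereda theorem [8] states that $\int_E|\hat g|^2\ge k\int|\hat g|^2$ for all $g\in L^2$ supported in $[-R,R]$, with $k$ depending only on $m,L,R$. Plancherel's identity gives the claim. ∎

Let $\mu$ be optimal for a cost of order $a$. Add to $X$ an independent variable that equals $\pm t$ with equal probabilities. By (4), the expected cost rises by at most $K|t|^a$. The new output is the average of two translates of $p$, each of entropy $h(p)$. The function $-s\log s$ has second derivative at most $-1/\|f\|_\infty$ on the range of $p$, so the entropy rises by at least
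$$\frac{\|\Delta_{2t}p\|^2}{8\|f\|_\infty}. \tag{9}$$
Optimality therefore gives $\|\Delta_tp\|^2=O(|t|^a)$. If $\mu$ has a mass point, then (2) and Lemma 3 yield
$$\eta\|\Delta_tf_1\|\le\|\Delta_tp\|+\|\Delta_tf_2\|=O(|t|^{a/2}).$$
Hence $\|\Delta_tf\|^2=O(|t|^a)$. This implies $a\le\alpha^*$, and for $a=2$ it implies $f\in H^1$. The first two assertions follow.

For jump noise, the distributional derivative of $f$ is a bounded function plus the measure
$$\tau=\sum_{\sigma\in\Sigma}a_\sigma\delta_\sigma,\qquad a_\sigma=f(\sigma+)-f(\sigma-). \tag{10}$$
If $\mu_s$ is the singular part of $\mu$, then $\tau*\mu_s$ is the singular part of $p'$. For a soft cost we have $p\in H^1$, so $\tau*\mu_s=0$. Since $\hat\tau$ is a nonzero entire function, $\mu_s=0$. ∎

### Proof of Case IIa

Define
$$T_g(t)=\int\frac{(\Delta_tg(y))^2}{g(y)+g(y+t)}\,dy,$$
with $0/0=0$. There is $a>\alpha$ with $T_f(t)=O(|t|^a)$. For jump noise, this follows from $T_f(t)\le\|\Delta_tf\|_1=O(|t|)$. For positive noise, a bounded interval contributes at most $K\|\Delta_tf\|^2$. Its complement contributes $O(t^2)$ if the interval is large, because $\sqrt f$ is in $H^1$ there.

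Let $\mu$ achieve capacity at a budget $\bar c\le1$. Then $\lambda$ is bounded away from zero, and the constants below do not depend on $\bar c$. Symmetrization preserves optimality and the mass at zero, so we take $\mu$ symmetric.

Suppose that $r$ is small and $\mu([-r,r])\ge1/2$. Move all the mass in $[-r,r]$ to the origin, and call the new output $\tilde p$. Then $\tilde p\ge f/2$, and the cost falls by at least
$$M(r)=\int_{|x|\le r}|x|^\alpha\,d\mu(x).$$

To bound the loss of entropy, we replace $-s\log s$ by the concave function $-(s+\epsilon)\log(s+\epsilon)+\epsilon\log\epsilon$, with $0<\epsilon\le1/2$. The first function exceeds the second by
$$s\log(1+\epsilon/s)+\epsilon\log(1+s/\epsilon)\in[0,2\sqrt{s\epsilon}\,].$$
The second moment of $p$ bounds $\int\sqrt p$. Concavity and the symmetry of $\mu$ now give
$$\begin{aligned}h(p)-h(\tilde p)&\le-\int(p-\tilde p)\log(\tilde p+\epsilon)\,dy+K\sqrt\epsilon\\&=\frac12\int_{|x|\le r}\!\int\Delta_xf\;\Delta_x\log(\tilde p+\epsilon)\,dy\,d\mu(x)+K\sqrt\epsilon.\end{aligned} \tag{11}$$

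For $0\le s,s'\le\|f\|_\infty$ we have
$$|\log(s+\epsilon)-\log(s'+\epsilon)|\le K\log(1/\epsilon)\,\frac{|s-s'|}{s+s'},$$
as one sees by distinguishing whether or not $s/s'\in[1/2,2]$. Jensen's inequality gives $T_{\tilde p}\le T_f$. By Cauchy–Schwarz and $\tilde p\ge f/2$, the inner integral in (11) is thus at most $K\log(1/\epsilon)T_f(x)$. Optimality yields
$$\lambda M(r)\le K\log(1/\epsilon)\,r^{a-\alpha}M(r)+K\sqrt\epsilon .$$
Choose $\epsilon=r^{4\alpha}$. For $r$ below a fixed $r_0$, the first term on the right can be absorbed, and $M(r)\le Kr^{2\alpha}$. We have proved
$$\mu([-r,r])\ge\tfrac12\quad\Longrightarrow\quad\mu(r/2<|x|\le r)\le Kr^\alpha. \tag{12}$$

Start from $r=\bar c^{\,1/(2\alpha)}$, where Markov's inequality gives $\mu(|x|>r)\le\sqrt{\bar c}$. Apply (12) successively at $r,r/2,r/4,\dots$. The bounds sum to $O(\sqrt{\bar c})$, so for small $\bar c$ the hypothesis of (12) persists at every step. Hence $\mu(\{0\})=1-O(\sqrt{\bar c})$. ∎

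### Proof of Case IIb

We first collect the properties of positive noise that the remaining cases use.

**Lemma 4.** (Regularity and stability) *Let the noise be positive. Let $D$ be compact, or let $c(x)/|x|^{\kappa+1}\to\infty$ as $|x|\to\infty$.*

*(a) The optimal input is unique and its slack is continuous. The set $Z=\{x\in D:v(x)=0\}$ is compact and contains its support.*

*(b) Suppose that $f_n/f\to1$ uniformly, that $c_n\to c$ locally uniformly with the growth condition uniform in $n$, and, under a PA, that the endpoints of $D_n$ converge to those of $D$. Then the optimal inputs converge weakly, and every neighborhood of $Z$ contains $Z_n$ for large $n$.*

*(c) If $f$ is absolutely continuous and $\mu$ has compact support, then $i'$ is locally absolutely continuous and, almost everywhere,*
$$i''(x;\mu)=\int f'(y-x)\,\frac{p'(y)}{p(y)}\,dy. \tag{13}$$
*If $f\in H^1$, then $i$ is $C^2$. Moreover, weak convergence of inputs supported in a fixed compact set implies locally uniform convergence of $i$, $i'$ and $i''$.*

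*Proof:* Comparison with a point mass bounds the first moment of an optimal input. Thus $\mu([-R,R])\ge1/2$, with $R$ uniform in the setting of (b). For any input with this property, $p(y)\ge\frac12\inf_{|z-y|\le R}f(z)$, and hence
$$|\log p(y)|\le K(1+|y|)^{\kappa+1},\qquad i(x;\mu)\le K(1+|x|)^{\kappa+1}. \tag{14}$$
Translation is continuous in polynomially weighted $L^1$, so $i$ is continuous. If $D=\mathbb R$, then (14) shows that $v\to\infty$, and so $Z$ is compact.

Two optimal inputs have the same output by strict concavity of entropy. Their Fourier transforms are entire and agree near $0$, where $\hat f\ne0$. The inputs therefore coincide, which proves (a).

In (b), the sets $Z_n$ lie in a fixed compact set. Along a weakly convergent subsequence of inputs, the outputs converge in $L^1$. By (14) and dominated convergence, the information densities and the slacks then converge locally uniformly. The limit satisfies Theorem 1, so it is the optimal input, and limit points of $Z_n$ lie in $Z$.

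For (c), note that $p'=f'*\mu$ and that $|p'/p|\le K|y|^\kappa$ outside a fixed interval. Also, $f'$ is integrable against every polynomial. Putting one derivative on each factor of the convolution gives (13). If $f\in H^1$, the map $x\mapsto f(\cdot-x)$ is continuous into $H^1$. Weak convergence of inputs then gives convergence of $p$ in $H^1$ and of $p'/p$ in $L^2_{\rm loc}$. The remaining claims follow from (13) by Cauchy–Schwarz. ∎

In Case IIb we have $\alpha^*=\infty$, so $0<J<\infty$. By (9), the equiprobable input $\pm t$ carries information at least $kt^2$ at cost at most $2t^\alpha$, for small $t>0$. Since $C(0+)=0$ and $\alpha>2$, it follows that $\lambda\to\infty$ as $\bar c\to0$.

Comparison with $\delta_0$ gives $F\ge0$. By (14), every $x\in Z$ then satisfies $\lambda|x|^\beta\le K(1+|x|)^{\kappa+1}$, so $Z$ shrinks to $\{0\}$. By Lemma 4(c), $i''(x;\mu)\to i''(0;\delta_0)=J$ as $x$ and $\bar c$ tend to zero.

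Put $\ell=\lambda^{-1/(\alpha-2)}$ and $V(s)=\ell^{-2}v(\ell s)\ge0$. Then
$$V''(s)=\alpha(\alpha-1)|s|^{\alpha-2}+\beta(\beta-1)\ell^{\beta-\alpha}|s|^{\beta-2}-i''(\ell s;\mu).$$
The support has at least two points because $C(\bar c)>0$. Suppose that $V$ has three zeros $s_1<s_2<s_3$ along a sequence $\bar c\to0$.

The derivative $V'$ vanishes at each zero, so $\int_{s_1}^{s_3}V''=0$. On this interval, $V''\ge\alpha(\alpha-1)|s|^{\alpha-2}-2J$, which forces the $s_j$ to stay bounded. Along a subsequence, the $s_j$ converge, and $V$ converges in $C^2_{\rm loc}$ to a function $W\ge0$ with
$$W''(s)=\alpha(\alpha-1)|s|^{\alpha-2}-J.$$

This second derivative is negative on an interval $(-s_0,s_0)$ and positive outside its closure. Hence $W$ has no zero in $[-s_0,s_0]$ and at most one on either side. Two of the $s_j$ must therefore converge to the same point, at which $W''>0$. Near that point $V$ is eventually strictly convex, and being nonnegative it cannot have two zeros there. This is a contradiction. ∎

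### Proof of Case III

Statement 3 implies 2, and 2 implies 1 by Case I. For the remaining implication, we localize the observation of [9] that an input is optimal when the cost equals its information density.

**Lemma 5.** (Changing the input by changing the cost) *In the setting of Lemma 4 with $D=\mathbb R$, let $\mu$ be optimal for $c$. There is a smooth compactly supported function $\zeta$ such that every input $\nu$ with $\operatorname{supp}\nu\subset\operatorname{supp}\mu$ is optimal for*
$$c+\zeta\,\bigl(i(\cdot;\nu)-i(\cdot;\mu)\bigr).$$

*Proof:* The bound (14) is uniform in $\nu$. Hence $F+c>i(\cdot;\nu)$ outside a fixed interval containing $\operatorname{supp}\mu$. Take $0\le\zeta\le1$ equal to 1 on this interval. With the same constant $F$, the new slack is
$$\zeta v+(1-\zeta)\bigl(F+c-i(\cdot;\nu)\bigr).$$
It is nonnegative and vanishes on $\operatorname{supp}\nu$, so Theorem 1 applies. ∎

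Assume $J<\infty$. Call $u\in C_b^2$ *nondegenerate* if $Z$ is finite and $v''>0$ on $Z$.

Nondegeneracy is an open condition. By Lemma 4(b) and (c), the zeros of a nearby slack lie in finitely many small intervals on which its second derivative is positive. Each interval contains at most one zero.

For density, fix $u$ and approximate its optimal input $\mu$ weakly by finitely supported inputs $\nu$ with $\operatorname{supp}\nu\subset\operatorname{supp}\mu$. By Lemmas 4(c) and 5, an arbitrarily small change of $u$ in $C_b^2$ makes such a $\nu$ optimal. Now add $\epsilon w$ to the cost, where $w\in C_b^2$ is nonnegative, vanishes exactly on $\operatorname{supp}\nu$, and has $w''>0$ there. The input $\nu$ remains optimal and its slack becomes nondegenerate. This proves statement 3.

Finally, let $f$ have bounded support. Case I shows that statement 2 requires $f\in H^1$. Conversely, if $f\in H^1$, then $f$ is continuous. Put masses proportional to $e^{-|x|}$ on a sufficiently fine lattice. Then $ke^{-|y|}\le p(y)\le Ke^{-|y|}$, and $p'/p$ has uniformly bounded $L^2$ norm on unit intervals. Thus $i(x;\mu)=|x|+O(1)$. Formula (13) holds by the same differentiation and shows that $i''$ is bounded. The cost $c=i(\cdot;\mu)$ is therefore soft, and $\mu$ is optimal for it by Theorem 1. ∎

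### Proof of Case IV

Suppose that $x_0$ is a mass point whose coset $O=x_0+\Gamma$ contains neither endpoint. The set $O$ is a countable union of compact sets. Let $\nu$ be the restriction of $\mu$ to $O$.

At an interior zero $x$ of the slack, $v(x+t)+v(x-t)\ge0$ for small $t>0$. Hence
$$i(x+t;\mu)+i(x-t;\mu)-2i(x;\mu)=\int\Delta_tf(y-x)\,\Delta_t\log p(y)\,dy\le Kt^2, \tag{15}$$
uniformly for such $x$ in compact subsets of $(d_0,d_1)$.

*Positive noise.* Fix $R$ such that $[-R,R]$ contains the 2-neighborhood of $\Sigma$, and let $\eta$ be the constant of Lemma 3 for $\nu$. Given $\epsilon<\eta$, write $\mu=\mu_1+\mu_2+\mu_3$. Here $\mu_1$ and $\mu_2$ are the restrictions to compact sets $E_1\subset O\cap D$ and $E_2\subset D\setminus O$, and $\mu_3$ has mass at most $\epsilon$.

By the definition of $\Gamma$, the compact sets $E_1+\Sigma$ and $E_2+\Sigma$ are disjoint. Put $g_j=\Delta_tf_1*\mu_j$ and $\omega_t=\|\Delta_tf_1\|$. If $f_1$ in (2) is supported close enough to $\Sigma$ and $t$ is small, then
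$$g_1g_2=0,\qquad\|g_1\|\ge(\eta-\epsilon)\omega_t,\qquad\|g_3\|\le\epsilon\omega_t,\qquad\|g_j\|\le\omega_t.$$

Integrate (15) against $\mu_1$. Outside a large fixed interval of $y$, the tail condition bounds the contribution by $O(t^2)$. On that interval, $\Delta_t\log p=w_t\Delta_tp$ with $0<w_-\le w_t\le w_+$, where $w_\pm$ depend on neither $t$ nor $\epsilon$. Since $\|\Delta_tf_2\|=O(t)$, we obtain
$$\bigl(w_-(\eta-\epsilon)^2-w_+\epsilon\bigr)\,\omega_t^2\le K(t\omega_t+t^2).$$
The bracket is positive for small $\epsilon$. Then $\omega_t=O(t)$, so $f\in H^1$, which contradicts $J=\infty$.

*Jump noise.* Now $O$ is countable. Write $[g](y)=g(y+)-g(y-)$. The output has bounded variation, and $[p](y)=\sum_\sigma a_\sigma\mu(\{y-\sigma\})$.

Let $x\in O$ have mass $m(x)>0$. Because $i$ is finite near $x$, the function $\log p$ is integrable on a neighborhood of $x+\operatorname{supp}f$. The Lipschitz pieces of $f$ therefore contribute $o(t)$ to (15), by continuity of translation in $L^1$.

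If $a_\sigma>0$, the right limit of $p$ at $x+\sigma$ is at least $m(x)a_\sigma$. If $a_\sigma<0$, the left limit is at least $m(x)|a_\sigma|$. In either case, $\log s\le s-1$ gives
$$m(x)\,a_\sigma[\log p](x+\sigma)\ge-\bigl|[p](x+\sigma)\bigr|, \tag{16}$$
where the left side may a priori be $+\infty$. Dividing (15) by $t$ and letting $t\to0$ yields
$$\sum_\sigma a_\sigma[\log p](x+\sigma)\le0.$$
In particular, all terms are finite.

Multiply by $m(x)$ and sum over the mass points in $O$. By (16), the negative parts are summable, so we may group the terms by $y=x+\sigma$. All mass points that contribute to the jump at such a $y$ lie in $O$. Hence
$$\sum_y[p](y)\,[\log p](y)\le0.$$
Every term is nonnegative, so all these jumps vanish. With $\tau$ from (10), this says that $\tau*\nu=0$. As in Case I it follows that $\nu=0$, a contradiction. ∎

**Remark 6.** For uniform noise on $(-b,b)$ and $D=[0,1]$, we have $\Gamma=2b\mathbb Z$. The set $(\{0,1\}+\Gamma)\cap D$ is the grid $S_0$ of [6]. This explains the observation made there that the possible positions of the mass points depend on neither the exponent nor the budget.

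### Proof of Case Va

We combine the exclusion of mass points with a category argument, following the pattern of Simon's construction of singular continuous spectra [10]. For $\theta>0$, consider two problems: the cost $\theta x^2$ on $\mathbb R$, and zero cost on $[-\theta,\theta]$. Let $Z(u,\theta)$ be the union of their two zero sets for the noise $f_u$.

*Step A: finite zero sets are dense.* Given $u\in\mathcal U$, cut off $u'$ near the origin and integrate from infinity. Since $\rho u'\to0$ at the origin, this approximates $u$ by a $C^1$ element of $\mathcal U$. Convolution with a narrow Gaussian preserves symmetry and unimodality. It gives an approximation in $\mathcal U$ that is entire and bounded on horizontal strips.

For such a $u$, the density $f_u$ is analytic on $|\operatorname{Im}z|<1$ and bounded there by $Ke^{-|\operatorname{Re}z|}$. By (14), the slack is real analytic on $\mathbb R$. It tends to $+\infty$ in the first problem. In the second it tends to $-\infty$, because $p(y)\le Ke^{-|y|}$. As in [2], [3], the identity theorem shows that $Z(u,\theta)$ is finite for every $\theta$.

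*Step B: thin zero sets are residual.* Let $\mathcal G_n$ be the set of $u$ such that, for every $\theta\in[1/n,n]$, finitely many open intervals $Q_j$ with $\sum_j|Q_j|^{1/n}<1/n$ cover $Z(u,\theta)$. This set is open by Lemma 4(b) and compactness of $[1/n,n]$. It is dense by Step A. For $u\in\bigcap_n\mathcal G_n$, every $Z(u,\theta)$ has Hausdorff dimension zero.

*Step C: infinite Fisher information is residual.* The set $\{u:\int_{-1}^1u'^2>n\}$ is open by Fatou's lemma. To see that it is dense, add $\epsilon(1-\sqrt{|y|})_+^2\in\mathcal U$ to $u$. The derivative of this term has the same sign as $u'$ and is not square integrable. Thus $J=\infty$ and $\Sigma=\{0\}$ on a residual set.

Take $u$ in both residual sets. Under a power constraint, the capacity-achieving input is optimal for some cost $\theta x^2$, so it is atomless by Case I. Its support is compact, has no isolated points and has dimension zero. It is therefore a Cantor set.

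Under the PA, Case IV with $\Gamma=\{0\}$ allows mass points only at $\pm A$. The rest of the input is atomless and lies on a set of dimension zero. It is nonzero once the capacity exceeds $\log2$, which holds for large $A$. ∎

### Proof of Case Vb

Put $s=1-2\gamma$. The lower bound adapts the second-order argument of Balagué et al. [11] for interaction energies.

*Step A: lower bound.* By (13), $i''(x;\mu)=\int G(x,z)\,d\mu(z)$ almost everywhere, where
$$G(x,z)=\int\frac{f'(y-x)f'(y-z)}{p(y)}\,dy.$$
Let $x,z$ range over a fixed large compact interval. Since $\log f$ is Hölder continuous on $\mathbb R$, the ratio $f(y-z)/p(y)$ is bounded and equicontinuous in $z$, uniformly in $y$. Also $|f'(y)|=\gamma|y|^{\gamma-1}f(y)$.

The substitution $y=x+(z-x)w$ shows that the integral of the absolute value of the integrand is at most $K|x-z|^{-s}$. By dominated convergence, $G$ is continuous off the diagonal, and uniformly as $z-x\to0$,
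$$|x-z|^sG(x,z)\longrightarrow\frac{\gamma^2f(0)^2}{p(x)}\int\frac{\operatorname{sgn}(w(w-1))}{|w(w-1)|^{1-\gamma}}\,dw.$$
In terms of the beta function, the last integral equals
$$2B(\gamma,1-2\gamma)-B(\gamma,\gamma)=2(1-\cos\pi\gamma)\,B(\gamma,1-2\gamma)>0.$$
It follows that $i''\ge kU-K$ almost everywhere on the interval, where
$$U(x)=\int|x-z|^{-s}\,d\mu(z).$$

At a support point $x$, Theorem 1 bounds the second difference of $i$ by $\|c''\|_\infty t^2$. This difference is $t^2$ times a weighted average of $i''$ over $[x-t,x+t]$. Since $U$ is lower semicontinuous, letting $t\to0$ gives $U\le K$ on the support. Comparison with the nearest support point gives $U\le2^sK$ everywhere. Hence $\mu(Q)\le K|Q|^s$ for all intervals $Q$, which proves the lower bound.

*Step B: thinning the input.* Write $\mathcal H^q_\infty(E)$ for the infimum of $\sum_j|Q_j|^q$ over countable covers of $E$ by intervals. We use two standard facts [12, Theorems 6.9 and 8.8].

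* For a finite measure $\mu$, the set $E_\infty$ where $\limsup_{t\to0}t^{-q}\mu((x-t,x+t))=\infty$ has $\mathcal H^q_\infty(E_\infty)=0$.
* (Frostman's lemma) A compact set $E$ carries a measure of mass at least $k\mathcal H^r_\infty(E)$ that gives each interval $Q$ mass at most $|Q|^r$. The constant $k$ does not depend on $E$.

Fix $s<r<q<1$ and $\epsilon>0$. The complement of $E_\infty$ is the increasing union of the closed sets
$$E_j=\{x:\mu((x-t,x+t))\le jt^q\text{ for all }t>0\}.$$
Choose $j$ with $\mu(E_\infty\cup E_j)>1-\epsilon$, and let $\nu$ be the restriction of $\mu$ to $E_j$. Then $\nu(Q)\le K_0|Q|^r$ for some $K_0$ and all intervals $Q$.

Partition the line into cells $B$ of length $1/n$. The compact set $\bar B\cap\operatorname{supp}\nu$ has $r$-content at least $\nu(B)/K_0$. The content of its part to the left of a moving point varies continuously. It therefore has a compact subset $E_B$ with $\mathcal H^r_\infty(E_B)=\nu(B)/K_0$. Frostman's lemma gives a measure $\nu_B$ on $E_B$ with mass $\nu(B)$ and $\nu_B(Q)\le K|Q|^r$.

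Put $\nu_n=\sum_B\nu_B$. Then $\nu_n\to\nu$ weakly, and $\nu_n(Q)\le K|Q|^r$ uniformly in $n$. Indeed, an interval shorter than $1/n$ meets at most three closed cells, while for longer intervals the bound for $\nu$ applies. Moreover,
$$\mathcal H^q_\infty\Bigl(\bigcup_BE_B\Bigr)\le n^{r-q}/K_0\longrightarrow0.$$
The input $\mu_n=\mu-\nu+\nu_n$ is supported in $\operatorname{supp}\mu$. For large $n$, there is an open set $W$ with
$$\mathcal H^q_\infty(W)<\epsilon,\qquad\mu_n(W)>1-\epsilon. \tag{17}$$

*Step C: the thinned input is optimal for a nearby cost.* The equicontinuity noted in Step A gives $p_n/p\to1$ uniformly. Hence $i(\cdot;\mu_n)-i(\cdot;\mu)\to0$ uniformly, and the kernel $G_n$ of $\mu_n$ satisfies $|G_n-G|\le o(1)\,|x-z|^{-s}$. We have
$$i''(x;\mu_n)-i''(x;\mu)=\int(G_n-G)\,d\mu_n+\int G\,d(\nu_n-\nu).$$

The first term tends to zero uniformly, because $U$ and the corresponding potentials of $\nu_n$ are uniformly bounded. In the second term, the region $|x-z|<\delta$ contributes at most $K\delta^{r-s}$. Away from the diagonal $G$ is continuous, so weak convergence makes the rest tend to zero uniformly. By Lemma 5, $\mu_n$ is optimal for a cost $x^2+u_n$ with $u_n\to u$ in $W^{2,\infty}$.

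Thus the set of $u$ whose optimal input satisfies (17) for some open $W$ is dense. It is open by Lemma 4(b). Intersect these sets over rational $q\in(s,1)$ and $\epsilon=2^{-j}$. For $u$ in the intersection and each $q$, the set $\limsup_jW_{q,j}$ has full mass and zero $q$-content. The intersection of these sets over $q$ has full mass and dimension at most $s$. By Step A, its dimension equals $s$. ∎

## IV. Discussion

We have shown that mass points result from a competition between the roughness of the noise and the roughness of the cost. Randomly shifting an input with a mass point by $\pm t$ gains information at a rate set by $\|\Delta_tf\|^2$, and the mass point can survive only if the cost rises at least as fast. With this measure of roughness, the critical value 1 found in [6] for uniform noise reappears for every symmetric jump noise. The two transitions are different, however. Under the PA, [6] describes a change of the support, whereas without the PA it is the existence of mass points that changes.

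The role of hardness depends on the noise. For positive noise with finite Fisher information, soft costs already give finite constellations. For jump noise, or positive noise with infinite Fisher information, replacing the PA by the cost $|x|^\beta$ removes every mass point, however large $\beta\ge2$ is. The mass points that the PA creates for these noises are tied to its endpoints by Case IV.

The discreteness theorems of [2]–[4] are sufficient conditions that rest on analyticity. Case III gives an equivalence, and Case Va shows that one singular point of an otherwise $C^1$, unimodal density can replace finite support by a Cantor set. We know of no earlier singular continuous example under a power or peak constraint. Zhang [13] solved the power-constrained uniform noise channel explicitly and found an absolutely continuous input. Case I extends this property to all jump noises and all soft costs. Case IIb is a soft-cost counterpart of the low-SNR optimality of binary inputs under a PA studied in [14]. Fractal equilibria were previously constructed for interaction energies that are concave at small scales [15]. Ours are the unique solutions of convex optimization problems.

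Several questions remain open. We have not settled the borderline $\alpha=\alpha^*<2$, and Cases IIa and IIb do not cover densities that vanish continuously at the edge of a bounded support. Finite Fisher information does not force discreteness for each individual soft cost, as the power-constrained Gaussian channel shows, and we do not characterize the exceptional costs. Finally, the noises in Case Va come from a category argument. It would be interesting to have a closed-form example, and to realize the dimensions of Case Vb under a pure power constraint.
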